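# ONE STIFF EDGE: SHARP APPROXIMATION THRESHOLDS FOR LIFETIME-SPACE VERIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For graph filtrations whose cycles all die at time one, TopoNeSy maps a uniform $\ell_\infty$ ball of edge births exactly onto an ordered ball of $H_1$ lifetimes. We determine what survives when one or two *stiff* edges may move only $\kappa$ times as far as the others, for fixed rational $0\le\kappa<1$. The task is to find the nearest input whose lifetime vector lies in a given rational polyhedron.

With one stiff edge, a minimum-cut algorithm achieves approximation ratio $3/(1+2\kappa)$, and every smaller constant is NP-hard. With two, the elementary ratio $1/\kappa$ is optimal unless P = NP; for $\kappa=0$, every constant is NP-hard. The lower bounds hold on complete graphs, both for a single target vector and for a conjunction of at most three thresholds. Under uniform perturbations, letting the target also constrain one named edge gives the sharp ratio $3$. Without complexity assumptions, one stiff edge can force exponentially many convex pieces in the exact image.

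## 1 INTRODUCTION

An exact feature-space verifier needs to know which features a perturbation can reach. TopoNeSy (Anonymous, 2026) settles this for ordered graph lifetimes when every edge has the same tolerance. It also shows by example that unequal intervals can break the resulting formula. That example does not say whether a more elaborate formula, or an efficient algorithm, could replace it.

We ask how much accuracy an efficient verifier must lose under the smallest departures from uniformity. One edge may be measured more precisely than the rest, or known exactly. A classifier may also read one edge by name, a natural option since named-edge predictors outperform lifetime predictors in TopoNeSy's EEG study.

If the smallest tolerance is $\kappa$ times the largest, the uniform theorem gives distances within a factor $1/\kappa$. This factor diverges as an edge becomes frozen. We show that it can be improved for one stiff edge, find the best possible improvement, and show that a second stiff edge removes it. The contributions are:

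- a polynomial family of edge orders that covers all lifetime vectors reachable with one stiff edge, at a radius larger by the factor $3/(1+2\kappa)$;
- matching NP-hardness for one and two stiff edges, and for one and two named edges;
- unconditional exponential lower bounds on convex descriptions of the exact image and on algorithms that use only a matroid oracle.

## 2 SHARP THRESHOLDS, ORDER COVERS, AND VERIFICATION

Let $G=(V,E)$ be a finite simple graph with $m$ edges. The *cycle rank* of $S\subseteq E$ is
$$\nu(S)=|S|-|V|+c(S),$$
where $c(S)$ counts the components of $(V,S)$. Adding an edge increases $\nu$ by zero or one. Put $\beta=\nu(E)$.

For edge births $y\in\mathbb R^E$, the *profile* $B(y)\in\mathbb R^\beta$ is the nondecreasing vector determined by
$$\#\{i:B_i(y)\le\tau\}=\nu(\{e:y_e\le\tau\})\qquad(\tau\in\mathbb R).$$
Inputs lie in $[0,1]^E$. In TopoNeSy's filtration, vertices are born at zero, the complex is one-dimensional before time one, and all cycles die at one. Its lifetime vector is then $1-B(y)$, so we work with $B$.

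Given rational tolerances $w\in[0,1]^E$, define
$$d_w(x,y)=\min\{r\ge0:\ |y_e-x_e|\le rw_e\text{ for all }e\},\qquad\min\varnothing=+\infty.$$

**Definition 1 (Lift distance).** *For a rational input $x$ and a polyhedron $Q\subseteq\mathbb R^\beta$ given by nonstrict rational inequalities, let*
$$D_w(x,Q)=\min\{d_w(x,y):y\in[0,1]^E,\ B(y)\in Q\}.$$
*A $C$-approximation returns an input $y$ with $B(y)\in Q$ and $d_w(x,y)\le C\,D_w(x,Q)$, or correctly reports that the distance is infinite.*

When $Q$ is a point, this is the nearest-preimage problem. When $B(x)\notin Q$, it is the flip radius of the query $[B\in Q]$. TopoNeSy's Theorem 1 states that $D_{\mathbf 1}(x,\{b\})=\|b-B(x)\|_\infty$ for every nondecreasing $b\in[0,1]^\beta$.

### 2.1 THE COST OF ONE OR TWO STIFF EDGES

**Theorem 1 (Sharp approximation thresholds).** *Fix a rational $0\le\kappa<1$. Give stiff edges tolerance $\kappa$ and all other edges tolerance one.*

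*(a) With one stiff edge, there is a polynomial-time $3/(1+2\kappa)$-approximation. For every constant $1\le C<3/(1+2\kappa)$, distinguishing $D_w(x,Q)\le r$ from $D_w(x,Q)>Cr$ is NP-hard.*

*(b) With two stiff edges and $\kappa>0$, there is a polynomial-time $1/\kappa$-approximation. The same gap problem is NP-hard for every constant $C\ge1$ with $\kappa C<1$, including every constant when $\kappa=0$.*

*Both hardness statements hold on complete graphs when $Q$ is a point. They also hold when $Q$ is defined by three coordinate thresholds in (a), or two in (b).*

Table 1: Best polynomial-time ratios, assuming P ≠ NP. The first row is TopoNeSy's exact reduction.

| Stiff edges | $0<\kappa<1$ | $\kappa=0$ |
|---|---|---|
| None | $1$ | $1$ |
| One | $3/(1+2\kappa)$ | $3$ |
| Two | $1/\kappa$ | No constant |

The algorithms follow from a geometric statement that does not depend on the target. Say that $y$ *follows* an edge order if its coordinates are nondecreasing along that order.

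**Theorem 2 (Polynomial order cover).** *Given $G$, an edge $f$ and a rational input $x$, one can compute in polynomial time a family $\Pi$ of $O(m^3)$ edge orders with the following property. Let $0\le\rho\le R$ and let $J=[\alpha,\gamma]$ satisfy*
$$R+(\gamma-\alpha)=3\rho.$$
*Suppose an input $y$ has $y_f\in J$ and $|y_e-x_e|\le\rho$ for all $e\ne f$. Then some input $y'$ follows an order in $\Pi$ and satisfies*
$$B(y')=B(y),\qquad y'_f\in J,\qquad |y'_e-x_e|\le R\quad(e\ne f).$$

*Construction and proof sketch.* Each order consists of a set $S$ in nominal order, then $f$, then the remaining edges in nominal order. If the profile has a birth in $J$, a nominal prefix serves as $S$. Otherwise $f$ must close no cycle, so $S$ must reach a prescribed cycle rank while separating the endpoints of $f$. A minimum cut finds such a set.

The edges whose side of $f$ is undecided have nominal births in a window of length $2\rho-(\gamma-\alpha)$. Reordering them costs at most that much extra radius, which is $R-\rho$. Appendix A gives the full proof. □

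**Corollary 1 (Unequal tolerances).** *Let $0\le\kappa\le\lambda\le1$ with $\lambda>0$. Suppose $w_f=\kappa$ and $w_e\in[\lambda,1]$ for all $e\neq f$. Then the lift distance has a polynomial-time approximation with ratio*
$$C=\frac{3}{\lambda+2\kappa}.$$

*Proof.* Let $\rho=d_w(x,y)<\infty$. Apply Theorem 2 with $R=\lambda C\rho$ and $J=[x_f-\kappa C\rho,\ x_f+\kappa C\rho]$. Its hypotheses hold because $\lambda C\ge1$ and $(\lambda+2\kappa)C=3$. The resulting $y'$ has the same profile and $d_w(x,y')\le C\rho$.

On inputs following a fixed order, $B$ is a coordinate projection. Minimizing $d_w$ subject to that order and to $B\in Q$ is therefore a linear program. Solve it for each order in $\Pi$ and return the best solution. □

Taking $\lambda=1$ and $\lambda=\kappa$ proves the two algorithmic claims of Theorem 1. The ratio is below $1/\kappa$ whenever $0<\kappa<\lambda$.

*Proof sketch for the lower bounds.* With one stiff edge, we place early and late edges at opposite ends of the undecided window. The target demands a cut that preserves many early cycles and many cycles overall. These two requirements encode CLIQUE. They remain distinct until a late edge can reach the earliest target birth, which happens at the claimed ratio.

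Two adjacent stiff edges instead force three terminals apart. This encodes three-terminal cut until one of those edges can leave a gap between target births. Appendix B gives both reductions. □

### 2.2 VERIFICATION OF FROZEN QUERIES

**Arbitrary lifetime-only queries.** Assume the tolerances of Corollary 1, and let $\mathcal B(r)$ be the set of inputs with $d_w(x,y)\le r$. For each order in $\Pi$, the profiles of inputs in $\mathcal B(Cr)$ following that order form an explicit ordered box, possibly empty (Lemma 1). The union $\mathcal U$ of these boxes satisfies
$$B(\mathcal B(r))\subseteq\mathcal U\subseteq B(\mathcal B(Cr)).$$
For any frozen query, $O(m^3)$ calls to an exact ordered-box verifier therefore either certify radius $r$ or produce an input counterexample within $Cr$.

**Corollary 2 (Named edges).** *Let all tolerances equal one. If $Q$ constrains $(B(y),y_f)$ for one specified edge $f$, there is a polynomial-time $3$-approximation, and every smaller constant ratio is NP-hard. If $Q$ may constrain two specified edge births together with $B(y)$, every constant ratio is NP-hard.*

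*Proof.* Apply Theorem 2 with $\rho=\|y-x\|_\infty$, $R=3\rho$ and $J=\{y_f\}$. The pair $(B(y),y_f)$ is preserved, so the linear programs of Corollary 1 apply. For hardness, take the instances of Theorem 1 with $\kappa=0$. Give each stiff edge $f$ tolerance one and add $y_f=x_f$ to the target. The lift distance is unchanged. □

### 2.3 BOUNDS WITHOUT COMPLEXITY ASSUMPTIONS

The enlarged radius in the cover cannot be dropped, even with unlimited preprocessing.

**Proposition 1 (Exponentially many pieces).** *For every $0\le\kappa<1$ and $n\ge1$, there is a graph with $12n+1$ edges, exactly one of them stiff, and a ball whose image under $B$ is not a union of fewer than $2^n$ convex sets.*

TopoNeSy's Proposition 11 extends its uniform theorem to any matroid, with nullity in place of $\nu$. Our improvement needs more than the matroid axioms.

**Proposition 2 (Matroid oracles).** *Let $0\le\kappa<1$, $C\ge1$ and $\kappa C<1$. A deterministic $C$-approximation for nullity profiles with one stiff element needs at least $\binom{2n}{n}$ rank queries on some matroid with $2n+1$ elements, for every $n\ge2$.*

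Both proofs are in Appendix C.

**Scope of the obstruction.** The direction of the exception matters. Suppose $j$ edges have a tolerance $K>1$ times *larger* than the common tolerance of the others. Each long interval is a union of $\lceil K\rceil$ standard ones. TopoNeSy's theorem then describes the exact image with $\lceil K\rceil^j$ ordered boxes. Thus one looser edge multiplies the work by a constant for fixed $K$, whereas one stiffer edge makes exact lifting NP-hard.

## 3 RELATED WORK AND POSITIONING

**Exact lifetime images.** TopoNeSy is the closest work. Its Proposition 10 treats boxes whose endpoint sequences share an order, and Lemma 1 below is a restatement of that running-maximum construction for an arbitrary order. We also borrow its use of one linear program per order cell. Its exact covers for constrained inputs are factorial in the number of ambiguously ordered edges or exponential in the cycle rank. Its NP-completeness result uses flow conservation to couple the edges. Our lower bounds concern independent edges, and the polynomial cover and the constant $3/(1+2\kappa)$ are, to our knowledge, new.

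**Inverse persistence and topological robustness.** Leygonie & Tillmann (2022) describe persistence fibers as polyhedral complexes. Ji et al. (2026) generate graphs with a prescribed diagram, without minimizing distance from a given weighting. Attali et al. (2015) prove hardness of homological reconstruction and simplification in three dimensions. Roos Hoefgeest & Slot (2026) prove hardness of robustness against simplex deletions. Here hardness already occurs for continuous perturbations of a graph with one exceptional edge.

**Inverse matroid optimization and cuts.** Bérczi et al. (2026) solve six subset-constrained inverse matroid problems in polynomial time under $\ell_\infty$. Those problems prescribe which bases are optimal, whereas we prescribe sorted values. Hardness of $s$–$t$ cuts with two objectives is established (Papadimitriou & Yannakakis, 2000; Aissi et al., 2005) and motivates our clique gadget. We prove the nested cycle-rank version that the sharp constant requires. The two-edge reduction uses Dahlhaus et al. (1994).

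**Unconditional lower bounds.** Proposition 1 uses the midpoint technique of Lubin et al. (2022). Proposition 2 uses the hidden-set technique for matroid oracles associated with Jensen & Korte (1982).

## 4 DISCUSSION AND LIMITATIONS

The thresholds are worst-case statements about $H_1$ in the stated filtration. They do not show that trained EEG models are hard to verify, and we report no experiments. The ratio $3/(\lambda+2\kappa)$ is proved optimal only for $\lambda=1$ and $\lambda=\kappa$. For general Boolean queries, the cover bounds the number of verifier calls but not the cost of each call.

## APPENDIX ROADMAP

Appendix A proves Theorem 2. Appendix B proves the lower bounds of Theorem 1, and Appendix C proves Propositions 1 and 2.

The profile commutes with increasing affine changes of time, which multiply all distances by the same factor. In Appendices B and C we therefore use convenient time intervals, understood to be rescaled onto $[0,1]$.

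## A THE POLYNOMIAL ORDER COVER

### A.1 THE IMAGE OF ONE ORDER

For an order $\pi=(g_1,\dots,g_m)$, let $j_1<\dots<j_\beta$ be the positions at which the cycle rank of the prefix increases. If $y$ follows $\pi$, every sublevel set of $y$ is a prefix. Hence $B_i(y)=y_{g_{j_i}}$, including when births are tied.

**Lemma 1 (Ordered box of an order).** *Give each edge an interval $[l_g,u_g]$. A vector in this box can follow $\pi$ only if $l_{g_j}\le u_{g_k}$ for all $j\le k$. Under that condition, the profiles of such vectors are exactly the nondecreasing $b$ with*
$$l_{g_j}\le b_i\quad(j\le j_i),\qquad b_i\le u_{g_j}\quad(j\ge j_i).\tag{1}$$

*Proof.* Both conditions are necessary by monotonicity along $\pi$. For sufficiency, set
$$y'_{g_j}=\max\big(\{l_{g_k}:k\le j\}\cup\{b_i:j_i\le j\}\big).$$
This sequence is nondecreasing and at least $l_{g_j}$. Every term in the maximum is at most $u_{g_j}$. At $j=j_i$, the maximum is $b_i$. □

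### A.2 SEPARATING SETS AND THE FAMILY OF ORDERS

Given terminal vertices, call an edge set *separating* if it leaves them in pairwise distinct components.

**Lemma 2 (Cycle rank of a cut).** *Suppose $k$ terminals lie in one component of $(V,Z)$. If $S\subseteq Z$ is an inclusion-maximal separating set, then*
$$c(S)=c(Z)+k-1,\qquad \nu(S)=\nu(Z)+k-1-|Z\setminus S|.$$

*Proof.* By maximality, each edge of $Z\setminus S$ joins two distinct components of $S$ containing terminals. Restoring all these edges merges exactly those $k$ components. The second identity follows from the definition of $\nu$. □

Write $f=st$ and $E'=E\setminus\{f\}$, with terminals $s,t$. A set $S\subseteq E'$ is separating exactly when $\nu(S\cup\{f\})=\nu(S)$. Sort $E'$ by $x$, breaking ties once. A *nominal prefix* is a prefix of this order, possibly empty.

For nominal prefixes $A\subseteq Z$ with $A$ separating, define $M(A,Z)$ as follows. If $Z$ is separating, take $Z$. Otherwise remove from $Z$ a smallest $s$–$t$ cut containing no edge of $A$, found by contracting $A$ and computing a minimum cut.

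The set $M(A,Z)$ has maximum cycle rank among separating sets between $A$ and $Z$. This is immediate if $Z$ is separating. Otherwise every competitor extends to a maximal separating set without losing cycle rank, and Lemma 2 applies.

Let $\mathcal S$ contain all nominal prefixes and all sets
$$A\cup\big(M(A,Z)\cap P\big),\qquad P\text{ a nominal prefix}.$$
For fixed $A,Z$, the displayed sets are separating. Their cycle ranks take every integer value from $\nu(A)$ to $\nu(M(A,Z))$.

For $S\in\mathcal S$, let $\pi_S$ list $S$ in nominal order, then $f$, then $E'\setminus S$ in nominal order. Put $\Pi=\{\pi_S:S\in\mathcal S\}$. This family has $O(m^3)$ members and requires $O(m^2)$ minimum cuts.

### A.3 FULL PROOF OF THEOREM 2

Write $Y_{<\tau}=\{e:y_e<\tau\}$ and $Y_{\le\tau}=\{e:y_e\le\tau\}$. Define
$$p=\nu(Y_{<\alpha}),\qquad q=\nu(Y_{\le\gamma}),$$
$$A=\{e\in E':x_e\le\gamma-\rho\},\qquad Z=\{e\in E':x_e\le\alpha+\rho\}.$$
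Both $A$ and $Z$ are nominal prefixes. We have $A\subseteq Z$ because
$$(\alpha+\rho)-(\gamma-\rho)=R-\rho\ge0.\tag{2}$$

**Choosing the edges before $f$.** We claim that some $S\in\mathcal S$ satisfies
$$A\subseteq S\subseteq Z,\qquad\nu(S)\ge p,\qquad\nu(S\cup\{f\})\le q.\tag{3}$$
The set $S^*=A\cup Y_{<\alpha}$ satisfies (3), although it need not belong to $\mathcal S$. Indeed, the assumptions on $y$ give $Y_{<\alpha}\subseteq Z$ and $S^*\cup\{f\}\subseteq Y_{\le\gamma}$.

Suppose $q>p$. Take the shortest nominal prefix $S\supseteq A$ with $\nu(S)\ge p$. It lies in $Z$, since $\nu(Z)\ge p$. If $S=A$, then $\nu(S\cup\{f\})\le\nu(S^*\cup\{f\})\le q$. Otherwise $\nu(S)=p$, so $\nu(S\cup\{f\})\le p+1\le q$.

Suppose $q=p$. Then $S^*$ is separating and has cycle rank $p$. Hence $A$ is separating and $\nu(A)\le p\le\nu(M(A,Z))$. The family $\mathcal S$ contains a separating set between $A$ and $Z$ of cycle rank exactly $p$. It satisfies (3).

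**Comparing the order with $y$.** Let $\preceq$ denote $\pi_S$. Set $[l_f,u_f]=J$, and $[l_e,u_e]=[x_e-R,x_e+R]$ for $e\in E'$. The input $y$ lies in this box. We show that, for every $g\in E'$ and $e\in E$,
$$e\preceq g\ \Longrightarrow\ y_e\le u_g,\qquad e\succeq g\ \Longrightarrow\ y_e\ge l_g.\tag{4}$$

Consider two edges $e\preceq e'$ of $E'$. If they lie on the same side of $f$, then $x_e\le x_{e'}$. Otherwise $e\in Z$ and $e'\notin A$, and (2) applies. In both cases $x_e\le x_{e'}+R-\rho$. Consequently $y_e\le x_{e'}+R$ and $y_{e'}\ge x_e-R$. This proves (4) for pairs in $E'$.

If $f\preceq g$, then $g\notin A$, so $y_f\le\gamma<x_g+\rho\le u_g$. If $g\preceq f$, then $g\in Z$, so $y_f\ge\alpha\ge x_g-\rho\ge l_g$. This completes (4).

**Reconstructing the input.** Let $\pi_{<g}$ and $\pi_{\le g}$ be the prefixes of $\pi_S$ ending before and at $g$. Every edge $g$ satisfies
$$\nu(Y_{<l_g})\le\nu(\pi_{<g}),\qquad\nu(\pi_{\le g})\le\nu(Y_{\le u_g}).\tag{5}$$
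For $g\in E'$, (4) gives the corresponding set inclusions. For $g=f$, these are the rank conditions in (3).

Put $b=B(y)$. If $g$ occurs at or before position $j_i$, then $\nu(\pi_{<g})<i$, and (5) gives $b_i\ge l_g$. If it occurs at or after $j_i$, then $\nu(\pi_{\le g})\ge i$, and (5) gives $b_i\le u_g$. Thus (1) holds.

It remains to check $l_g\le u_{g'}$ for $g\preceq g'$. If $g'\ne f$, (4) gives $l_g\le y_g\le u_{g'}$. If $g'=f$, then $l_g\le y_f\le u_f$.

Lemma 1 now gives a vector in the box that follows $\pi_S$ and has profile $b$. Clip its coordinates to $[0,1]$. Clipping preserves the order. It preserves the profile because $b\in[0,1]^\beta$. It also preserves membership in the box, since each interval contains $y_e\in[0,1]$. The clipped vector is the required $y'$. □

## B MATCHING HARDNESS

### B.1 A NESTED CYCLE-RANK PROBLEM

CLIQUE is NP-complete (Karp, 1972). Let $H$ have $n$ vertices and $\mu$ edges, and let $k$ be the requested clique size. We may assume $6\le k<n$ and $\mu\ge\binom k2$, since the other cases are polynomially decidable.

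Construct a graph containing the vertices of $H$, terminals $s,t$, and two types of gadget.

- For each vertex $v$ of $H$, add a new vertex $v'$ and the triangle $tv,vv',v't$. These are the *early* edges $E_1$.
- For each edge $uv$ of $H$, add a new vertex adjacent to $s,u,v$. These three-edge stars form the *late* edges $E_2$.

The graph with edge set $E_0=E_1\cup E_2$ is simple and connected, and $s,t$ are nonadjacent. Put
$$\beta_0=\nu(E_0)=n+2\mu-1,\qquad K=2k+\mu-\binom k2,\qquad p=\beta_0+1-K.$$
Then $0<n-k<p\le\beta_0$.

**Lemma 3 (Two nested requirements).** *If $H$ has a $k$-clique, some separating $S\subseteq E_0$ has*
$$\nu(S\cap E_1)=n-k,\qquad\nu(S)=p.$$
*Conversely, a separating set with $\nu(S\cap E_1)\ge n-k$ and $\nu(S)\ge p$ implies a $k$-clique.*

*Proof.* Given a clique $W$, place $s$, $W$ and all star centers adjacent to $W$ on one side. Place all other vertices on the other side. Both sides are connected.

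The cut contains two triangle edges for each vertex of $W$. It contains one star edge for each edge of $H$ not contained in $W$. Its size is therefore $K$, and its complement $S$ has cycle rank $\beta_0+1-K=p$. Exactly $n-k$ triangles survive.

Conversely, enlarge $S$ to a maximal separating set, preserving both inequalities. By Lemma 2, it has two components and omits at most $K$ edges. Let $W$ consist of the vertices of $H$ in the component of $s$.

Each vertex of $W$ has exactly two edges of its triangle cut. Thus $\nu(S\cap E_1)\le n-|W|$, giving $|W|\le k$. Each edge of $H$ not contained in $W$ has at least one star edge cut. If $e(W)$ counts the edges of $H$ inside $W$, then $2|W|+\mu-e(W)\le K$. Hence
$$\binom{|W|}2-2|W|\ \ge\ e(W)-2|W|\ \ge\ \binom k2-2k.$$
For $k\ge6$, the function $j(j-5)/2$ has its unique maximum on $\{0,\dots,k\}$ at $k$. Therefore $|W|=k$ and $e(W)=\binom k2$. □

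### B.2 ONE STIFF EDGE

Fix $1\le C<3/(1+2\kappa)$. Choose a rational $h$ with
$$\kappa C<h<\frac{3-C}{2}.\tag{6}$$
The bound on $C$ is exactly the condition for this interval to be nonempty. In particular, $0<h<1$.

Add the stiff edge $f=st$ to the preceding graph. Add all remaining vertex pairs as *filler* edges, obtaining a complete graph. On the time interval $[-4,4]$, use these nominal births:

| Edges | $E_1$ | $f$ | $E_2$ | Fillers |
|---|---|---|---|---|
| Birth | $h-1$ | $0$ | $1-h$ | $4$ |

The point target $b^*$ has $n-k$ entries equal to $h-2$, then $p-(n-k)$ entries equal to $-h$, then $K$ entries equal to $h$. Its remaining entries equal $4$. It belongs to the threshold target
$$Q=\{b:\ b_{n-k}\le h-2,\quad b_p\le-h,\quad b_{p+1}\ge h\}.$$

**A clique gives distance at most one.** Take $S$ from Lemma 3. Move $S\cap E_1$ to $h-2$, move $S\cap E_2$ to $-h$, and move $E_0\setminus S$ to $h$. Leave $f$ and the fillers fixed. Every displacement is $0$, $1$ or $|2h-1|<1$.

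The cycle ranks at times $h-2,-h,0,h$ are $n-k,p,p,\beta_0+1$. The third value is $p$ because $S$ is separating. The resulting profile is $b^*$.

**Distance at most $C$ gives a clique.** Suppose $d_w(x,y)\le C$ and $B(y)\in Q$. By (6), $y_f\in(-h,h)$. Every late edge has birth at least $1-h-C>h-2$, and every filler has birth at least $4-C>1$.

Thus $S=Y_{\le-h}$ lies in $E_0$, and $Y_{\le h-2}\subseteq S\cap E_1$. The first two thresholds give $\nu(S\cap E_1)\ge n-k$ and $\nu(S)\ge p$. The third gives
$$\nu(S\cup\{f\})\le\nu(Y_{<h})\le p.$$
Hence $S$ is separating, and Lemma 3 gives a $k$-clique.

For either target, $\{b^*\}$ or $Q$, the distance is therefore at most one on positive instances and greater than $C$ on negative instances. This proves Theorem 1(a). □

### B.3 TWO STIFF EDGES

Dahlhaus et al. (1994) prove the following problem NP-complete: given an unweighted graph, three terminals $s_1,s_2,s_3$ and an integer $K$, decide whether deleting at most $K$ edges separates the terminals pairwise.

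We may assume the graph is connected. If the terminals lie in different components, an ordinary minimum cut solves the problem, and components without terminals can be discarded. Subdividing every edge preserves the optimum and makes the terminals nonadjacent.

Let $E_0$ be the resulting edge set and $\beta_0=\nu(E_0)$. Every cut has at least two edges, and Lemma 2 provides one with at most $\beta_0+2$ edges. We may thus assume $2\le K\le\beta_0+1$. Put $p=\beta_0+2-K$, so $1\le p\le\beta_0$.

By Lemma 2, the instance is positive exactly when some separating set has cycle rank at least $p$. Deleting edges one at a time then gives a separating set of cycle rank exactly $p$.

Fix $C\ge1$ with $\kappa C<1$; increasing it slightly, assume it is rational. Add stiff edges $f_1=s_1s_2$ and $f_2=s_2s_3$, and complete the graph with fillers. Use the time interval $[-C-2,C+2]$. Fillers have nominal birth $C+2$, and all other edges have nominal birth zero.

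The point target $b^*$ has $p$ entries equal to $-1$, then $K$ entries equal to $1$, and its remaining entries equal $C+2$. It belongs to
$$Q=\{b:b_p\le-1,\quad b_{p+1}\ge1\}.$$

Given a separating set $S$ of cycle rank $p$, move it to $-1$ and move $E_0\setminus S$ to $1$. The two stiff edges close no cycle at time zero. This realizes $b^*$ at distance at most one.

Conversely, suppose $d_w(x,y)\le C$ and $B(y)\in Q$. Both stiff edges have births in $(-1,1)$, and all fillers have births at least two. Thus $S=Y_{\le-1}$ lies in $E_0$ and satisfies
$$p\le\nu(S)\le\nu(S\cup\{f_1,f_2\})\le\nu(Y_{<1})\le p.$$
The path formed by $f_1,f_2$ adds no cycle to $S$, so its three vertices lie in distinct components of $S$. The cut instance is positive. This proves Theorem 1(b). □

## C UNCONDITIONAL LOWER BOUNDS

### C.1 EXPONENTIALLY MANY CONVEX PIECES

*Proof of Proposition 1.* Use the time interval $[-1,2]$, radius one and a rational $0<\eta<(1-\kappa)/(3n)$. Start with vertices $s,t,v_1,\dots,v_n$ and the stiff edge $f=st$, born at zero.

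For each $i$, add a bundle $X_i^0$ between $s$ and $v_i$, and a bundle $X_i^1$ between $v_i$ and $t$. A bundle consists of three internally disjoint paths of length two, with new internal vertices. Both edges of a path have the same nominal birth. The three path births are
$$X_i^0:\ \big(0,\ (3i-2)\eta,\ 3i\eta\big),\qquad X_i^1:\ \big(0,\ (3i-1)\eta,\ (3i-1)\eta\big).$$

For $\sigma\in\{0,1\}^n$, lower every edge of each $X_i^{\sigma_i}$ by one. Move the other bundle edges to time one and leave $f$ fixed. This input lies in the ball. In its profile $b^\sigma$, entries $2i-1,2i$ are
$$\big((3i-2)\eta-1,\ 3i\eta-1\big)\quad\text{or}\quad\big((3i-1)\eta-1,\ (3i-1)\eta-1\big),\tag{7}$$
according as $\sigma_i=0$ or $1$. These entries are below $-\kappa$. All remaining entries equal one.

Let $b$ be the midpoint of two distinct such profiles, and suppose $B(y)=b$ for some $y$ in the ball. The set $S=Y_{<-\kappa}$ excludes $f$ and has cycle rank $2n$. Since $S\cup\{f\}\subseteq Y_{<1}$, which also has cycle rank $2n$, the set $S$ separates $s,t$.

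A cycle avoiding $f$ either lies in one bundle or passes through both terminals. Hence $\nu(S)$ is the sum of its cycle ranks in the bundles. A cycle in a bundle connects that bundle's ends, so at most one bundle of each pair contributes. Each contributes at most two, with equality only if it lies entirely in $S$.

Consequently there is an $\omega\in\{0,1\}^n$ such that $S$ contains every $X_i^{\omega_i}$ and has no cycles outside them. Their edges cannot be lowered by more than one. Monotonicity of cycle rank gives $b_j\ge b_j^\omega$ for all $j\le2n$.

At an index $i$ where the two original choices differ, the midpoint pair is
$$\big((3i-\tfrac32)\eta-1,\ (3i-\tfrac12)\eta-1\big).$$
It dominates neither pair in (7), a contradiction. No convex subset of the image can therefore contain two of the $2^n$ profiles $b^\sigma$. □

### C.2 MATROID ORACLES

*Proof of Proposition 2.* Take $2n+1$ elements, including the stiff element $f$, all born at zero on the time interval $[-1,1]$. The target is $b^*=(-1,1,\dots,1)$, of length $n+1$.

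Let $M_0$ be the uniform matroid of rank $n$. For each $n$-set $X$ avoiding $f$, let $M_X$ have all $n$-sets except $X$ as bases. This is the standard matroid with one circuit-hyperplane. Its rank function differs from that of $M_0$ only at $X$.

In $M_X$, both $X$ and $X\cup\{f\}$ have nullity one. Moving $X$ to $-1$ and all other elements except $f$ to $1$ realizes $b^*$ at distance one.

In $M_0$, a preimage within distance $C$ would have $y_f\in(-1,1)$ and $n+1$ elements born at $-1$. Adding $f$ would give nullity two before time one, contradicting the target. Thus every preimage has distance greater than $C$.

On $M_0$, a correct algorithm must either report infinite distance or return an input farther than $C$. Both answers are wrong for every $M_X$. If it omits the rank query for some $X$, it behaves identically on $M_X$. It must therefore query all $\binom{2n}{n}$ such sets. □
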